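# Sparse core allocations for minimum-cost spanning tree games: How few players need to pay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a minimum-cost spanning tree game, the players are vertices of an edge-weighted graph and share the cost of connecting to a supply vertex. Dvořák, Kakatelis and Knop showed that testing core membership is fixed-parameter tractable in the support size of the allocation. We ask how small this support can be. For positive weights and nonnegative payments, let $\sigma$ be the least number of paying players in a core allocation. We show that a core allocation with fewer than $3\sigma/2$ payers can be found in polynomial time, and that no factor $3/2-\varepsilon$ is achievable in polynomial time unless $\mathsf P=\mathsf{NP}$. The algorithm rests on an approximate min–max relation. If $\tau$ is the maximum number of disjoint sets of players such that removing any one of these sets makes the network cheaper, then $\tau\le\sigma\le(3\tau-1)/2$. Planar graphs attain the upper bound for every odd $\tau$. Deciding whether $\sigma\le p$ is $\Sigma_2^p$-complete. The problem is in $\mathsf{XP}$ parameterized by $p$. With weights encoded in binary, it is $\mathsf W[1]$-hard parameterized by $p$ plus the feedback edge number, even on graphs of treewidth at most $4$.

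## 1 Introduction

Connecting users to a common supplier as cheaply as possible is among the oldest tasks of network design, and a minimum spanning tree (MST) solves it. Once the tree is built, its cost has to be divided among the users.

The minimum-cost spanning tree game (MSTG) models this second step [1, 2, 10]. It is given by a graph $G$, edge weights $w$ and a supply vertex $s$. The players are $N=V(G)\setminus\{s\}$. The cost $c(S)$ of a coalition $S\subseteq N$ is the weight of an MST of $G[S\cup\{s\}]$, or $\infty$ if this graph is disconnected. As in [6], payments are nonnegative. An allocation $x\colon N\to\mathbb Q_{\ge0}$ belongs to the *core* if
$$x(N)=c(N)\qquad\text{and}\qquad x(S)\le c(S)\ \text{ for all }S\subseteq N .$$

Bird's rule [1] gives a core allocation by charging each player for its parent edge in an MST. Recognizing core allocations is $\mathsf{coNP}$-hard [7]. However, Dvořák, Kakatelis and Knop [6] showed that it takes only $(3+\delta)^pn^{O(1)}$ time, for any $\delta>0$, when $p$ players pay.

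Their algorithm takes the sparse allocation as given. We ask when one exists: *how few players can pay for the whole network without giving any coalition a reason to leave?* Bird's rule says little about this. On a path starting at $s$ it charges everyone, although the last player can pay alone.

**Related Work.** Granot and Huberman [11] generate further core allocations by shifting cost along an MST. They also show that it suffices to consider coalitions whose complement is connected in that tree, and we use this fact. Gangam et al. [9] prove that maximizing the smallest payment and minimizing the largest payment over the core are $\mathsf{NP}$-hard. To our knowledge, the number of payers has not been studied as an objective.

The closest classical topic is the Steiner tree game. A core allocation supported in $P$ exists exactly when an MST is a minimum Steiner tree for $P\cup\{s\}$ and the Steiner tree game with players $P$ has a nonempty core. That core can be empty, as Megiddo showed [16]; see also [20]. Skorin-Kapov [19] gives a heuristic for finding core points. In these works the paying players are fixed in advance.

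**Our contribution.** Throughout, edge weights are positive. Let $\sigma$ be the minimum support size of a core allocation.

We first prove that deciding $\sigma\le p$ is $\Sigma_2^p$-complete (Theorem 1). We then show that $\sigma$ has no polynomial-time $(3/2-\varepsilon)$-approximation unless $\mathsf P=\mathsf{NP}$ (Theorem 3).

Our main result matches this bound. Call $R\subseteq N$ a *burden* if $c(N\setminus R)<c(N)$, and let $\tau$ be the maximum number of pairwise disjoint burdens. Every burden must contain a payer. We show that this obstruction determines $\sigma$ up to a factor of $3/2$:
$$\tau\le\sigma\le\frac{3\tau-1}{2}.$$
A core allocation within the upper bound can be computed in polynomial time (Theorem 6), and the bound is attained by planar graphs (Theorem 7). The key step is a sufficient condition for a set of players to pay nothing (Theorem 5). In the language of Steiner tree games, it says that the core is nonempty whenever some optimal Steiner tree spans the graph and each of its full components has at most three terminals.

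Finally, we parameterize by $p$. The problem is in $\mathsf{XP}$ (Theorem 8). With weights in binary, it is $\mathsf W[1]$-hard for $p$ plus the feedback edge number on graphs of treewidth at most $4$ (Theorem 9). In contrast, any one of these three parameters makes recognition fixed-parameter tractable [6].

**Paper Organization.** Section 2 fixes notation. Section 3 contains the hardness results, Section 4 the approximation algorithm, and Section 5 the parameterized results. Section 6 lists open questions.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $f(S)=\sum_{v\in S}f(v)$.

**Graph Theory.** Input graphs are finite, simple and connected, with $n\ge2$ vertices. Consider a weighted graph with a root and an allocation $x$ on its other vertices. A *rooted subtree* is a subtree $F$ containing the root. Its *gain* is the total payment of its non-root vertices minus $w(F)$.

The *surplus* of $x$ is the gain of an MST. We call $x$ *cohesive* if no rooted subtree has gain larger than the surplus. The one-vertex tree shows that a cohesive allocation has nonnegative surplus. With root $s$, the core allocations are exactly the cohesive allocations of surplus zero.

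**Problem Definition.** A *payer* is a player $v$ with $x(v)>0$. In **Sparse MSTG Core**, we are given $(G,s,w)$ and an integer $p$, and we ask whether $\sigma\le p$. A *leaf* of a rooted tree is a non-root vertex without children.

**Observation 1.** *In a core allocation, every burden contains a payer. If an MST has $\ell$ leaves, then $\ell\le\tau\le\sigma$.*

*Proof.* A burden $R$ satisfies $x(R)=c(N)-x(N\setminus R)\ge c(N)-c(N\setminus R)>0$. Since weights are positive, each leaf of an MST is a burden on its own. ∎

**Parameterized Complexity.** See [3] for $\mathsf{FPT}$, $\mathsf{XP}$, $\mathsf W[1]$, treewidth and the Exponential Time Hypothesis (ETH). The feedback edge number is $\operatorname{fen}(G)=|E(G)|-n+1$. Weights are positive rationals encoded in binary, and $|\mathcal I|$ denotes the input length.

## 3 Hardness results

Both reductions in this section use *modules*. A module needs only $2d+1$ payers if it may pass a small surplus to the rest of the network, and at least $3d+1$ if it may not. We then make many modules compete for surplus.

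### 3.1 Modules

The gadget $\Gamma$ has root $g$, vertices $h,u_1,u_2,u_3$, and *terminals* $t_1,t_2,t_3$. For each $i$, with indices modulo $3$, it has

- *light* edges $hu_i$ and $u_it_i$ of weight $1$;
- *heavy* edges $gu_i$ and $u_it_{i+1}$ of weight $2$.

It follows the familiar three-player pattern behind empty cores of Steiner tree games [16, 20].

**Lemma 1.** *A rooted subtree $F$ of $\Gamma$ with exactly one, two or three terminals has weight at least $3$, $5$ or $8$, respectively. If its terminals are $t_1,t_2$ and it avoids the edge $gu_1$, its weight is at least $6$.*

*Proof.* Each terminal is at distance $3$ from $g$.

Suppose that $F$ has two terminals. If it has only one vertex $u_i$, then it contains $gu_i,u_it_i,u_it_{i+1}$, of total weight $5$, and the terminals $t_1,t_2$ force $i=1$. Otherwise, $F$ either has at least five edges, one of them heavy, or has four edges, at most two of them light. In both cases $w(F)\ge6$.

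Suppose that $F$ has three terminals. Then it has two or three vertices $u_i$. Let $q$ be the number of components formed by the light edges of $\Gamma$ on $V(F)$. At least $q-1$ edges of $F$ are heavy, so $w(F)\ge|V(F)|+q-2$. With two vertices $u_i$, the pair $(|V(F)|,q)$ is $(6,4)$ without $h$ and $(7,3)$ with $h$. With three, it is $(7,4)$ or $(8,2)$. Hence $w(F)\ge8$. ∎

Let $d\ge1$, $0<\eta\le1$ and $M_j=10^j$. The *module* $B(d,\eta)$, rooted at a new vertex $\nu$, is built as follows.

1. For $j\in[d]$, take a copy $\Gamma^j$ of $\Gamma$ with all weights multiplied by $M_j$. For $j<d$, identify $t_1^j$ with $g^{j+1}$.
2. Join $\nu$ to $g^1$ by an edge of weight $3=3M_0$, the *handle*.
3. Replace each edge $g^ju_1^j$ by a *shortcut* $\nu u_1^j$ of weight $3M_j-\eta$.

Let $T_B$ be the spanning tree consisting of the handle, all light edges and the edges $g^ju_2^j$. Its $2d+1$ leaves are $t_1^d$ and all $t_2^j,t_3^j$.

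**Lemma 2.** *The tree $T_B$ is an MST of $B(d,\eta)$, and the following hold.*

1. *Some cohesive allocation of surplus $d\eta$ charges only the leaves of $T_B$.*
2. *Every cohesive allocation charges all these leaves. If its surplus is less than $\eta$, it has at least $3d+1$ payers.*
3. *With supply $\nu$, the module has $\tau=2d+1$.*

*Proof.* **Part 1.** Charge the leaves
$$x(t_1^d)=3M_d,\qquad x(t_2^j)=3M_j,\qquad x(t_3^j)=2M_j+3M_{j-1}+\eta .$$
Then $T_B$ has gain $d\eta$. Let $F$ be a rooted subtree of maximum gain. We show that its gain is at most $d\eta$, which also proves that $T_B$ is an MST.

If $g^j\in V(F)$, its parent edge in $F$ does not lie in $\Gamma^j$. Otherwise we could replace that edge, of weight $2M_j$, by the $\nu$–$g^j$ path of $T_B$, of weight $3+5\sum_{1\le i<j}M_i<2M_j$. The result would be connected and lighter, and it would contain $V(F)$. Any of its spanning trees would have larger gain than $F$.

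Let $F_j$ consist of the edges of $F$ in $\Gamma^j$, including the $j$-th shortcut if it is used. By the previous paragraph, these are precisely the parent edges of the vertices of $F$ in $\Gamma^j-g^j$. After identifying $\nu$ with $g^j$, they therefore form a rooted subtree of $\Gamma$, with the shortcut in the role of $gu_1$.

Put $I_j=\{i:t_i^j\in V(F)\}$, and set $\phi(1)=\phi(2)=3$ and $\phi(3)=2$. The handle belongs to $F$ exactly when $g^1$ does. Hence the gain of $F$ equals $\sum_jD_j$, where
$$D_j=M_j\phi(I_j)-w(F_j)+\mathbf 1[3\in I_j]\,(3M_{j-1}+\eta)-\mathbf 1[g^j\in V(F)]\,3M_{j-1}.$$
We bound $D_j$ using Lemma 1.

- If the shortcut is unused, then $w(F_j)\ge M_j\phi(I_j)$, and $3\in I_j$ implies $g^j\in V(F)$. So $D_j\le\eta$.
- If it is used and $3\notin I_j$, then $w(F_j)\ge M_j\phi(I_j)-\eta$. So $D_j\le\eta$.
- If it is used and $3\in I_j$, then $w(F_j)\ge M_j\phi(I_j)+M_j-\eta$. So $D_j\le3M_{j-1}+2\eta-M_j<0$.

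**Part 2.** Let $x$ be cohesive. Deleting a non-paying leaf from $T_B$ would increase the gain, so all leaves pay.

Suppose that none of $h^j,u_1^j,u_2^j,u_3^j$ pays, and omit the superscript $j$. Let $X_1$ be the total payment minus the weight of the subtree of $T_B$ hanging from $t_1$, counting $x(t_1)$. Let $X_2=x(t_2)$.

The edges of $T_B$ in $\Gamma^j$ weigh $8M_j$. We may replace them by $gu_2,u_2t_2,u_2t_3$ and drop the subtree of $t_1$. Since this cannot increase the gain, $X_1\ge3M_j$. Replacing them by $gu_3,u_3t_3,u_3t_1$ and dropping $t_2$ likewise gives $X_2\ge3M_j$.

The shortcut, the edges $u_1t_1,u_1t_2$ and the subtree of $t_1$ form a rooted subtree of gain $X_1+X_2-6M_j+\eta\ge\eta$. Thus a surplus below $\eta$ forces an additional payer in each of the $d$ gadgets.

**Part 3.** A burden avoiding all leaves would give a rooted subtree that contains all leaves and is lighter than $T_B$. This contradicts Part 1. Hence $\tau\le2d+1$, and Observation 1 gives equality. ∎

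### 3.2 Connecting the modules

A *frame* is a connected graph $H$ with root $s$, a set $Q$ of non-root vertices called *ports*, and nonnegative costs $\omega$ on the non-root vertices, with $\omega=0$ on $Q$. A set $S\subseteq V(H)\setminus\{s\}$ is *rooted* if $H[S\cup\{s\}]$ is connected. Put $n_0=|V(H)\setminus Q|$.

Suppose that the total cost of the frame is at most $1$, and that a module $B_z$ is given for each port $z$. We build a graph $G$ as follows.

1. Give all edges of $H$ weight $3$. Add a vertex $\nu$ and an edge $s\nu$ of weight $3$.
2. For each non-port $v\ne s$, add an edge $\nu v$ of weight $3-\omega(v)$. Denote this one-edge graph, rooted at $\nu$, by $B_v$, and put $T_{B_v}=B_v$.
3. For each port $z$, add $B_z$, identifying its root with $\nu$ and its vertex $g^1$ with $z$.

The vertex $\nu$ plays the role of the Steiner vertex in the reductions of [6, 7]. By the cycle property, $s\nu$ and the trees $T_{B_v}$ form an MST of $G$.

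**Lemma 3.** *Let $x$ be an allocation on the players other than $\nu$, and let $\theta(v)$ be its surplus on $B_v$. Then $x$ extends to a core allocation of $G$ if and only if it is cohesive on every $B_v$ and $\theta(S)\le\omega(S)$ for every rooted $S$. In that case, exactly $n_0$ payers lie outside the graphs $B_z-\nu$, $z\in Q$.*

*Proof.* Surplus zero on $G$ means that $x(\nu)=3-\sum_v\theta(v)$.

$\Rightarrow$: In the MST we may replace $T_{B_v}$ by any rooted subtree of $B_v$, so $x$ is cohesive on $B_v$. For a rooted set $S$, combine a spanning tree of $H[S\cup\{s\}]$ with the trees $T_{B_v}-\nu$ for $v\in S$. The result has gain $\theta(S)-\omega(S)$, which must be nonpositive.

$\Leftarrow$: The set $V(H)\setminus\{s\}$ is rooted, so the formula gives $x(\nu)\ge2$. Let $F$ be a rooted subtree of $G$.

Suppose that $\nu\notin V(F)$. Then $S=(V(F)\cap V(H))\setminus\{s\}$ is rooted, and $F$ uses $|S|$ edges of $H$. For $v\in S$, the part of $F$ in $B_v$ together with the edge $\nu v$ is a rooted subtree of $B_v$, so it has gain at most $\theta(v)$. Hence $F$ has gain at most $\theta(S)-\omega(S)\le0$.

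Suppose that $\nu\in V(F)$. Deleting an edge of $H$ from $F$ separates one of its ends from $\nu$. Joining that end directly to $\nu$ costs at most $3$. We may thus assume that $F$ has no edge of $H$, and then its gain is at most $x(\nu)-3+\sum_v\theta(v)=0$.

Finally, $\nu$ pays, and so does every non-port $v\neq s$ of $H$, being a leaf of the MST. ∎

### 3.3 $\Sigma_2^p$-completeness

**Theorem 1.** *Sparse MSTG Core is $\Sigma_2^p$-complete.*

*Proof.* The core allocations supported in a fixed set are the rational points of a polytope whose vertices have polynomial encoding length. We guess such a vertex and quantify universally over coalitions. This proves membership.

For hardness, we reduce from the following $\Sigma_2^p$-complete problem [13, 18]. Given a graph $J$ and integers $k\ge0$ and $r\ge1$, can at most $k$ vertices be deleted so that the independence number $\alpha$ becomes less than $r$?

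Put $m=|V(J)|+|E(J)|$. We build a frame in which every port $z$ has a *demand* $\eta(z)$.

- The only neighbor of $s$ is a *gate* of cost $2m-|V(J)|+r-1$.
- For each $v\in V(J)$, the gate has neighbors $v^+$ and $v^-$ of cost $1$. A port $z_v$ of demand $1$ is adjacent to $v^+$.
- There are $m$ *groups*, each consisting of $4(k+1)$ ports of demand $1/(2k+2)$. The ports in the group of a vertex $v$ are adjacent to $v^+$ and $v^-$. Those in the group of an edge $uv$ are adjacent to $u^-$ and $v^-$.

Scale costs and demands by a common factor so that the total cost and all demands are at most $1$. Build $G$ with $B_z=B(1,\eta(z))$, and set $p=n_0+3|Q|+k$. Call $X\subseteq Q$ *good* if $\eta((S\cap Q)\setminus X)\le\omega(S)$ for every rooted $S$.

*Claim 1. We have $\sigma\le p$ if and only if there is a good set of size at most $k$.*

*Proof.* $\Rightarrow$: Take a core allocation with at most $p$ payers, and let $X=\{z:\theta(z)<\eta(z)\}$. Lemma 2 gives $|X|\le k$, and Lemma 3 shows that $X$ is good.

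$\Leftarrow$: For $z\notin X$, use the allocation of Lemma 2(1), with three payers and surplus $\eta(z)$. For $z\in X$, use a cohesive allocation with surplus zero and at most four payers. It exists by Lemma 2(3) and Theorem 6, whose proof does not use this section. Give every non-port surplus zero and apply Lemma 3. ∎

*Claim 2. A set $X$ with $|X|\le k$ is good if and only if $\alpha(J-X_J)<r$, where $X_J=\{v:z_v\in X\}$.*

*Proof.* We use the unscaled numbers. Let $\delta<1/2$ be the total demand of the group ports in $X$. Choose a nonempty rooted $S$ maximizing $\eta((S\cap Q)\setminus X)-\omega(S)$. It contains the gate, and we may assume that it contains all ports adjacent to it.

Every group has a neighbor in $S$. Indeed, adding one would cost $1$ and collect demand more than $3/2$. If both $v^+$ and $v^-$ lie in $S$, we can remove $v^+$ and $z_v$ without loss. So we may assume that $S$ contains exactly one of $v^+,v^-$ for each $v$, and then $\{v:v^+\in S\}$ is independent.

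Conversely, every independent set gives a rooted set of this form. The maximum therefore equals $\alpha(J-X_J)-\delta-(r-1)$. It is nonpositive exactly when $\alpha(J-X_J)\le r-1$. ∎

The two claims prove that the reduction is correct, and it runs in polynomial time. ∎

### 3.4 Hardness of approximation

We start from the following form of the hardness of Set Cover.

**Theorem 2 (Feige [8], Trevisan [21]).** *For every constant $C\ge1$ there is an integer $\rho$ for which the following is $\mathsf{NP}$-hard. Given an integer $k$ and a Set Cover instance whose sets have at most $\rho$ elements, distinguish whether the optimum is at most $k$ or greater than $Ck$.*

We amplify this gap by recursive composition, an idea used for related tree problems in [14, 15].

**Lemma 4.** *For every fixed integer $\Delta\ge1$, it is $\mathsf{NP}$-hard to distinguish the following two cases for a frame with $n_0\le|Q|$.*

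- *Cheap: some rooted set $S\supseteq Q$ has $\omega(S)\le|Q|$.*
- *Expensive: every rooted set $S$ has $\omega(S)\ge\Delta|S\cap Q|$.*

*Proof.* Put $C=2\Delta$ and apply Theorem 2 with $C+1$. Let $e$ be the number of elements. We may assume that each element lies in some set and that $e\le\rho k$. If the optimum exceeds $(C+1)k$, then any family of at most $Ck$ sets misses more than $k\ge e/\rho$ elements.

Let $H_0$ be a star rooted at its center, whose $\kappa$ leaves are ports. The number $\kappa$ is fixed below. To obtain $H_i$, take a new root of cost zero, adjacent to one vertex of cost $\kappa e^i/k$ for each set. For each element, add a copy of $H_{i-1}$ and join its root to the vertices of all sets containing that element. Vertices of $H_0$ have cost zero, and $H_i$ has $\kappa e^i$ ports.

Put $q=C\rho$. Obtain $H$ from $H_q$ by raising the cost of its root to $q|Q|$ and joining that vertex to $s$. The number $n_0$ does not depend on $\kappa$, and we take $\kappa=n_0$. Since $q$ is constant, $H$ has polynomial size.

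If there is a cover with at most $k$ sets, use it in every copy. Each of the $q$ levels costs at most $|Q|$, so we reach all ports at cost at most $2q|Q|$.

Now suppose that the optimum exceeds $(C+1)k$. Give each port the prize $C(q+\rho)$. We claim that, for $0\le i\le q$, every connected subset of $H_i$ containing its root has prize minus cost at most
$$C(q+\rho-i)\,\kappa e^i .$$
This is clear for $i=0$. For $i\ge1$, put $W=C(q+\rho-i+1)\ge C\rho$. By induction, each copy of $H_{i-1}$ contributes at most $W\kappa e^{i-1}$. If more than $Ck$ set vertices of the top level are used, the total is at most $(W-C)\kappa e^i$. Otherwise at most $(1-1/\rho)e$ copies are reached, and the total is at most $(1-1/\rho)W\kappa e^i\le(W-C)\kappa e^i$. This proves the claim.

For $i=q$ the bound is $q|Q|$, which is the cost added to the root. Hence every rooted $S$ has $\omega(S)\ge C(q+\rho)|S\cap Q|\ge2q\Delta|S\cap Q|$. Dividing all costs by $2q$ finishes the proof. ∎

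**Theorem 3.** *Unless $\mathsf P=\mathsf{NP}$, for no fixed $\varepsilon>0$ can $\sigma$ be approximated within a factor of $3/2-\varepsilon$ in polynomial time.*

*Proof.* Fix $d$ with $3d/(2d+2)>3/2-\varepsilon$, and take a frame from Lemma 4 with $\Delta=d^2$. Let $\Omega$ be its total cost, and put $\xi=1/(\Omega+d)$ and $\eta=d\xi$. Multiply all costs by $\xi$, and build $G$ with the module $B(d,\eta)$ at every port.

In the expensive case, Lemma 3 allows every module to have surplus $d\eta=\Delta\xi$, with surplus zero at the non-ports. By Lemma 2(1),
$$\sigma\le(2d+1)|Q|+n_0\le(2d+2)|Q| .$$

In the cheap case, every core allocation has $\theta(Q)\le\xi|Q|=\eta|Q|/d$. So at most $|Q|/d$ modules have surplus at least $\eta$. By Lemma 2(2),
$$\sigma\ge(2d+1)|Q|+d\,(|Q|-|Q|/d)=3d|Q| .$$
A $(3/2-\varepsilon)$-approximation would distinguish the two cases. ∎

## 4 Approximation algorithm

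In this section we match the lower bound of Theorem 3. We first restate the core constraints along an MST. We then identify sets of players that can pay nothing, and finally construct such a set greedily.

Fix an MST $T$ rooted at $s$, with $\ell$ leaves. For $v\in N$, let $b(v)$ be the weight of its parent edge. Let $D_v$ be the set of its descendants, including $v$, and put $O_v=V(G)\setminus D_v$.

### 4.1 Holes and repairs

A *hole* is a nonempty set $R\subseteq N$ such that $T[R]$ is connected. Its *top* $r$ is its vertex closest to $s$. Its *boundary* $\partial R$ consists of the vertices outside $R$ whose parent lies in $R$. Its *pieces* are the vertex sets of the components of $T-R$, namely $O_r$ and the sets $D_a$ for $a\in\partial R$.

A *repair* of $R$ is a set $F$ of $|\partial R|$ edges that extends $T-R$ to a spanning tree of $G-R$. The forest $T-R$ has weight $c(N)-b(R)-b(\partial R)$. Therefore, if $R$ is not a burden, every repair satisfies
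$$w(F)\ge b(R)+b(\partial R).\tag{1}$$

Lemma 5 below is essentially due to Granot and Huberman [11]. We prove the form we need from an exchange theorem.

**Theorem 4 (Greene and Magnanti [12]).** *Let $E$ and $F$ be bases of a matroid, and let $E_1,\dots,E_m$ partition $E$. Then $F$ has a partition $F_1,\dots,F_m$ such that every $(E\setminus E_i)\cup F_i$ is a basis.*

**Lemma 5.** *Let $x$ be an allocation with $x(N)=c(N)$, and put $y(v)=x(D_v)-b(D_v)$. Suppose that for every hole $R$ with top $r$ and every repair $F$ of $R$,*
$$y(\partial R)+b(\partial R)\le y(r)+w(F).\tag{2}$$
*Then $x$ is in the core.*

*Proof.* Since $x(R)-b(R)=y(r)-y(\partial R)$, inequality (2) says that
$$x(R)\ge b(R)+b(\partial R)-w(F).\tag{3}$$

Let $S\subsetneq N$ have finite cost, put $R=N\setminus S$, and let $R_1,\dots,R_m$ be the components of $T[R]$. Kruskal's algorithm, with ties broken in favor of $T$, gives an MST of $G-R$ of the form $(T-R)+F$. Contract each component of $T-R$ to a node. Then $F$ is a spanning tree on these nodes.

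For each $a\in\partial R_i$, add an auxiliary edge from the node containing $a$ to the node containing the parent of the top of $R_i$. Let $E_i$ be the set of these edges. Their union $E$ is another spanning tree on the nodes, and the components of $E\setminus E_i$ correspond to the pieces of $R_i$.

By Theorem 4, $F$ splits into repairs $F_i$ of the holes $R_i$. Summing (3) over these holes gives $x(R)\ge c(N)-c(S)$, that is, $x(S)\le c(S)$. ∎

### 4.2 Players who can pay nothing

Call $Z\subseteq N$ *admissible* if no hole contained in $Z$ is a burden and every component of $T[Z]$ has at most two boundary vertices.

**Theorem 5.** *Given an admissible set $Z$, a core allocation that vanishes on $Z$ can be computed in polynomial time.*

*Proof.* We cut $T$ into parts and let each part pay for itself.

For each $q\in N$ whose parent is outside $Z$, the *segment* with top $q$ consists of all $v\in D_q$ such that the $q$–$v$ path of $T$ lies in $Z$, except possibly for $v$. The segments partition $N$. The vertices of a segment outside $Z$ are its *ends*. An admissible set contains no leaf of $T$, so every segment has one of two shapes.

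- A *path segment* runs from $q$ down to a single end, possibly $q$ itself.
- A *fork* consists of a *stem* from $q$ down to a *hub* $h$, and two *legs*. Leg $i$ runs from a child $h_i$ of $h$ down to an end $v_i$.

For a vertex $v$ of the segment, let $\pi(v)$ be the sum of $b$ over the vertices of the $q$–$v$ path. In a fork, put $L=\pi(h)$, and put $\lambda(a)=\pi(a)-L$ for $a$ on a leg.

We charge $\pi(v)$ to the end $v$ of a path segment. In a fork we charge $L_i+\lambda(v_i)$ to $v_i$, where $L_1,L_2\ge0$ and $L_1+L_2=L$. The split is chosen below.

Each segment $C$ has $x(C)=b(C)$, so $x(N)=c(N)$. Moreover,
$$y(v)+b(v)=\begin{cases}\pi(v)&\text{if $v$ is on a path segment or a stem,}\\ L_i+\lambda(v)&\text{if $v$ is on leg $i$.}\end{cases}\tag{4}$$
Thus $y\ge0$, and $y$ vanishes at the top of every segment. On a stem, $y$ does not depend on the split.

For disjoint vertex sets $X$ and $Y$, let $w_{\min}(X,Y)$ be the least weight of an edge of $G$ between them, or $\infty$ if there is none. Call a pair $(r,a)$ in one segment *straight* if $a\in D_r$ and the $r$–$a$ path contains no hub other than possibly $a$. For a straight pair,
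$$w_{\min}(D_a,O_r)\ge\pi(a)-\pi(r)+b(r).\tag{5}$$
For $r=a$ this is the cut property of an MST. Otherwise it is (1) for the hole $D_r\setminus D_a\subseteq Z$.

Now let $r$ lie on the stem of a fork, and let $a_i$ lie on leg $i$. Form a triangle whose nodes $0,1,2$ represent $O_r,D_{a_1},D_{a_2}$, with edge weights given by $w_{\min}$. Let $\mu(r,a_1,a_2)$ be the weight of its MST. Applying (1) to the hole $D_r\setminus(D_{a_1}\cup D_{a_2})\subseteq Z$ gives
$$\mu(r,a_1,a_2)\ge L-y(r)+\lambda(a_1)+\lambda(a_2).\tag{6}$$

Let $\beta_i(r,a_1,a_2)$ be the bottleneck distance from $i$ to $0$ in this triangle, that is, the least possible maximum weight on an $i$–$0$ path. Paths in an MST of the triangle attain these distances. The first edges of the paths from $1$ and from $2$ are the two edges of that MST. Hence $\beta_1+\beta_2\ge\mu$. Define
$$U_1=\min_{r,a_1}\{\beta_1(r,a_1,v_2)+y(r)-\lambda(a_1)\},\qquad U_2=\min_{r,a_2}\{\beta_2(r,v_1,a_2)+y(r)-\lambda(a_2)\},$$
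where $r$ ranges over the stem and $a_i$ over leg $i$.

*Claim 3. We have $U_1,U_2\ge0$ and $U_1+U_2\ge L$.*

*Proof.* The pair $(h_1,a_1)$ is straight and $O_r\cup D_{v_2}\subseteq O_{h_1}$. By (5), both triangle edges at node $1$ have weight at least $\lambda(a_1)$. Thus $U_1\ge0$, and symmetrically $U_2\ge0$.

Let $(r_1,a_1)$ and $(r_2,a_2)$ attain the two minima, and let $r$ be the lower of $r_1,r_2$. We have $O_r\supseteq O_{r_i}$ and $D_{a_i}\supseteq D_{v_i}$, and enlarging sets cannot increase $w_{\min}$. Consequently,
$$\beta_1(r_1,a_1,v_2)+\beta_2(r_2,v_1,a_2)\ge\beta_1(r,a_1,a_2)+\beta_2(r,a_1,a_2)\ge\mu(r,a_1,a_2).$$
The claim follows from (6) and $y(r_1)+y(r_2)\ge y(r)$. ∎

Set $L_1=\min\{U_1,L\}$ and $L_2=L-L_1$. Then $0\le L_i\le U_i$. This defines $x$ in polynomial time, and it remains to verify (2).

Fix a hole $R$ with top $r$ and a repair $F$. We regard $F$ as a spanning tree on the pieces. For $t\ge0$, a *$t$-cluster* is the union of the pieces in one component formed by the edges of $F$ of weight at most $t$. The number of $t$-clusters avoiding $s$ equals the number of edges of $F$ heavier than $t$. Its integral over $t\ge0$ is therefore $w(F)$.

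Consider a segment $C$ for which $I_C=C\cap\partial R$ is nonempty. Let $r_C=r$ if $r\in C$, and let $r_C$ be the top of $C$ otherwise. For each $a\in I_C$, the $r_C$–$a$ path lies in $R$ except for $a$. Every piece is contained either in $D_{r_C}$ or in $O_{r_C}$.

A $t$-cluster *belongs to* $C$ if it meets $I_C$ and is contained in $D_{r_C}$. Let $n_C(t)$ count these clusters. No cluster belongs to two segments. Indeed, their tops would be comparable, and the descendants of the lower top are disjoint from the upper segment. Hence
$$w(F)\ge\sum_C\int_0^\infty n_C(t)\,dt.\tag{7}$$

*Claim 4. We have $\int_0^\infty n_C(t)\,dt\ge y(I_C)+b(I_C)-y(r_C)$.*

*Proof.* No vertex of $\partial R$ is a proper ancestor of another, so there are three cases.

**Case 1:** $I_C=\{a\}$ and $(r_C,a)$ is straight. Then $D_a$ is the only piece inside $D_{r_C}$. It is a $t$-cluster by itself whenever $t<w_{\min}(D_a,O_{r_C})$. By (5) and (4), the integral is at least $\pi(a)-\pi(r_C)+b(r_C)=y(a)+b(a)-y(r_C)$.

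**Case 2:** $I_C=\{a_1,a_2\}$, with $a_i$ on leg $i$. Then $r_C$ is on the stem, and $D_{a_1},D_{a_2}$ are the only pieces inside $D_{r_C}$. In the triangle for $(r_C,a_1,a_2)$, keep the edges of weight at most $t$. Each component avoiding node $0$ contains a $t$-cluster belonging to $C$. The integral is therefore at least $\mu(r_C,a_1,a_2)$. Now apply (6) and (4), using $L_1+L_2=L$.

**Case 3:** $r_C$ is on the stem and $I_C$ is a single vertex of a leg, say $a_1$ on leg $1$. Every piece inside $D_{r_C}$ other than $D_{a_1}$ is contained in $D_{v_2}$. If the $t$-cluster containing $a_1$ leaves $D_{r_C}$, then the triangle for $(r_C,a_1,v_2)$ has a $1$–$0$ path with all weights at most $t$. The integral is thus at least
$$\beta_1(r_C,a_1,v_2)\ge U_1+\lambda(a_1)-y(r_C)\ge L_1+\lambda(a_1)-y(r_C),$$
and (4) finishes this case. ∎

At most one segment contains $r$, and $y(r_C)=0$ for all the others. Summing Claim 4 and using (7) gives (2). By Lemma 5, $x$ is in the core. ∎

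### 4.3 The algorithm

**Algorithm 1.** Start with $Z=\emptyset$ and process the players $v$, children before parents.

1. Let $K_v$ be the component of $T[Z\cup\{v\}]$ containing $v$.
2. If $|\partial K_v|\ge3$, reject $v$.
3. Otherwise, if some hole contained in $K_v$ is a burden, reject $v$.
4. Otherwise, add $v$ to $Z$.

At the end, return the allocation of Theorem 5 for $Z$.

**Theorem 6.** *Algorithm 1 runs in polynomial time and returns a core allocation whose number of payers is at most*
$$\tau+\frac{\ell-1}{2}\le\frac{3\tau-1}{2}<\frac32\,\sigma .$$

*Proof.* The two tests keep $Z$ admissible. In Step 3, either $v$ is a leaf and $K_v=\{v\}$, or $K_v$ contains no leaf of $T$ and is the union of at most two downward paths from $v$. So $K_v$ contains $O(n^3)$ holes, and each is tested by one MST computation.

Only rejected vertices pay. The sets $K_v$ of rejected vertices are pairwise disjoint, because $K_v\subseteq D_v$ and no later component passes through a rejected vertex. Hence Step 3 rejects at most $\tau$ vertices.

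Let $\operatorname{ch}(u)$ be the number of children of $u$. If Step 2 rejects $v$, then $K_v$ contains no leaf of $T$, and
$$\sum_{u\in K_v}(\operatorname{ch}(u)-1)=|\partial K_v|-1\ge2 .$$
Over all non-leaf players, the nonnegative terms $\operatorname{ch}(u)-1$ sum to $\ell-\operatorname{ch}(s)\le\ell-1$. Hence Step 2 rejects at most $(\ell-1)/2$ vertices. The remaining inequalities follow from Observation 1. ∎

**Theorem 7.** *For every odd $\tau\ge1$, some planar instance with this value of $\tau$ has $\sigma=(3\tau-1)/2$.*

*Proof.* For $\tau=1$, take a single edge. For $\tau=2d+1$ with $d\ge1$, take $B(d,1)$ with supply $\nu$. Lemma 2 gives this value of $\tau$ and $\sigma\ge3d+1$. Theorem 6 gives equality.

To see planarity, draw each hexagon $u_1t_2u_2t_3u_3t_1$ with $h$ inside. Draw the path $u_2gu_3$ outside, around $t_3$. Then $g,u_1,t_1$ lie on the outer face. The gadgets can be joined at their cut vertices so that all these vertices stay on the outer face, where we place $\nu$. ∎

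## 5 Parameterization by the number of payers

In this section we take $p$ as the parameter. We show that guessing the payers solves the problem, and that this is essentially optimal under ETH.

**Theorem 8.** *Sparse MSTG Core is solvable in $n^{O(p)}|\mathcal I|^{O(1)}$ time.*

*Proof.* We use the connection to Steiner trees from [6]. Guess a set $P$ of at most $p$ players. An allocation supported in $P$ is in the core exactly when $x(P)=c(N)$ and, for every $S\subseteq P$, the value $x(S)$ is at most the weight of a minimum Steiner tree for $S\cup\{s\}$. Compute these weights with the Dreyfus–Wagner algorithm [5] and solve the resulting linear program. This takes $2^{O(p)}|\mathcal I|^{O(1)}$ time per guess. ∎

For the lower bound we use $k$-Sum in its standard partite form. Given nonempty sets $A_1,\dots,A_k$ of positive integers and a positive target $A$, the task is to choose $a_i\in A_i$ with $\sum_ia_i=A$. This problem is $\mathsf W[1]$-hard parameterized by $k$ [4], and under ETH it has no $|\mathcal I|^{o(k)}$-time algorithm [17].

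**Theorem 9.** *With weights encoded in binary, Sparse MSTG Core is $\mathsf W[1]$-hard parameterized by $p+\operatorname{fen}(G)$, even on graphs of treewidth at most $4$. Under ETH, it has no $|\mathcal I|^{o(p)}$-time algorithm on these graphs.*

*Proof.* Put $\delta=1/(2k)$. Scale the $k$-Sum instance so that all numbers, including $A$, are smaller than $\delta$. Construct $G$ as follows.

1. Take copies $\Gamma^1,\dots,\Gamma^k$ of $\Gamma$, with the original weights, sharing only the root $g$.
2. Add vertices $s$ and $\nu$, an edge $sg$ of weight $k-2A$, and an edge $g\nu$ of weight $1/2-A$.
3. Join $\nu$ to each $h^i$ by a *selector path* of total weight $4-\delta$. For each $a\in A_i$, it has an inner vertex $v_{i,a}$ at distance $2-\delta+a$ from $\nu$ along the path, and hence at distance $2-a$ from $h^i$.

Set $p=4k$. The edges $sg$ and $g\nu$, the selector paths and the light edges form a spanning tree $T$ of weight $11k-3A$. Apart from the bridge $sg$, its edges weigh less than $2$. The $6k$ other edges weigh exactly $2$. So $T$ is an MST and $\operatorname{fen}(G)=6k$. Every block of $G-g$ with more than two vertices is a subdivision of $K_4$, so $G$ has treewidth at most $4$.

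*Claim 5. If $\sigma\le4k$, the $k$-Sum instance has a solution.*

*Proof.* The $3k$ terminals are leaves of $T$. The inner vertices of each selector path form a burden, since the path can be replaced by $gu_1^i$. A core allocation with at most $4k$ payers therefore charges exactly the terminals and one vertex $v_{i,a_i}$ on each selector path. Put $A'=\sum_ia_i$.

Consider $\nu$ together with all selector vertices lying strictly between $\nu$ and a payer. This set contains no payer, so it is not a burden. It is a hole, and the $k$ edges $gu_1^i$ repair it. By (1),
$$2k\ge\tfrac12-A+\sum_i(2-\delta+a_i),$$
which gives $A'\le A$.

Let $F_0$ be the smallest rooted subtree of $T$ containing all $v_{i,a_i}$, and denote its gain by $-\theta$. The remaining edges of $T$ weigh $8k-A'$, so the terminals pay $8k-A'+\theta$ in total. In each gadget, connect the two highest-paying terminals to $g$ by a tree of weight $5$. Together, these trees contribute a gain of at least
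$$\tfrac23(8k-A'+\theta)-5k=\tfrac23\theta+\tfrac13(k-2A').$$
Adding them to $F_0$ cannot give positive gain, so $\theta\ge k-2A'$. Their contribution is therefore at least $k-2A'$. Adding them to the edge $sg$ alone now gives $k-2A'\le k-2A$. Hence $A'=A$. ∎

*Claim 6. If the $k$-Sum instance has a solution, then $\sigma\le4k$.*

*Proof.* Let $\sum_ia_i=A$, and put $v_i=v_{i,a_i}$ and $L_i=2-a_i\in(3/2,2)$. Charge $2$ to $v_i$ and $L_i+1$ to each terminal of $\Gamma^i$. The total is $11k-3A=w(T)$.

Let $F$ be a rooted subtree. Deleting non-paying leaves does not decrease its gain. We may therefore treat each selector path as two edges $\nu v_i$ and $v_ih^i$, of weights $2-\delta+a_i$ and $L_i$. We may also assume that $F$ contains $sg$.

If $F$ contains $\nu$, we may assume that its parent edge is $g\nu$, the lightest edge at $\nu$. We have $w(g\nu)=\sum_i(\delta-a_i)$, with all terms positive. Hence contracting $g\nu$ and raising the weight of each $\nu v_i$ to $2$ does not increase the weight of $F$.

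Now $F-s$ splits at $g$ into $k$ branches. Branch $i$ lies in $\Gamma^i$ extended by a path $g,v_i,h^i$ with weights $2$ and $L_i$. If it contains $v_i$ but not $gv_i$, exchange the first edge of its $g$–$v_i$ path for $gv_i$; both weigh $2$. The player $v_i$ then pays exactly for $gv_i$, and we contract this edge.

What remains is a rooted subtree of $\Gamma^i$ with an additional edge $gh^i$ of weight $L_i$ available. We claim that with one, two or three terminals it weighs at least $3$, $5$ or $6+L_i$, respectively. If $gh^i$ is unused or $h^i$ is a leaf, this follows from Lemma 1. Otherwise $h^i$ has a child $u$, and we argue as follows.

- With one terminal, the weight is at least $L_i+2>3$.
- With two terminals, either $u$ is joined to both, or the tree has at least six vertices. The weight is at least $L_i+4>5$.
- With three terminals, replacing $gh^i$ by $gu$ adds $2-L_i$ and gives a rooted subtree of $\Gamma^i$. The weight is at least $8-(2-L_i)$.

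Branch $i$ therefore has gain at most $\max\{0,L_i-2,2L_i-3\}=1-2a_i$. These bounds sum to $k-2A=w(sg)$, so $F$ has nonpositive gain. ∎

The reduction runs in polynomial time, with $p=4k$ and $\operatorname{fen}(G)=6k$. Both assertions follow from Claims 5 and 6. ∎

## 6 Conclusion

We studied the minimum number of payers in a nonnegative core allocation of an MSTG with positive weights. Disjoint burdens determine this number within a factor of $3/2$. The same factor is achievable in polynomial time and cannot be improved unless $\mathsf P=\mathsf{NP}$. The exact problem is $\Sigma_2^p$-complete, and it is $\mathsf W[1]$-hard for parameters that make recognition tractable. Three questions remain open.

1. **Can the factor $3/2$ be improved on planar graphs?** By Theorem 7, the analysis would need a lower bound stronger than $\tau$.
2. **Is there a $(1+\varepsilon)$-approximation running in $f(\sigma,\varepsilon)\,|\mathcal I|^{O(1)}$ time?**
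3. **Does Sparse MSTG Core remain $\mathsf W[1]$-hard parameterized by $p$ when the weights are integers encoded in unary?**
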